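\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\MVN}{\mathcal{MVN}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}

\title{\bf A Short Proof of the Asymptotics of Robust Joint Modeling for Continuous and Binary Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quality data often pair a continuous measurement with a pass/fail label, and either may be corrupted. Wang, Jin and Kang fit the two jointly by minimizing a density power divergence (DPD). They obtain consistency and asymptotic normality by computing third derivatives block by block and then invoking a general theorem. We give a short, self-contained proof. One observation bounds all the derivatives without computing them. One comparison of two values of the loss then yields a local minimizer, its almost sure convergence and its normal limit together. The argument covers fixed and random designs and allows misspecification. A separate counting argument shows that, when the model is correct, this estimator is eventually the unique global minimizer.
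\end{abstract}

\section{Introduction}

A lapped silicon wafer is judged both by how much its thickness varies and by whether it passes a flatness check. Faulty sensors and wrong labels can spoil either record. For such data, \citet{WJK} combine a logistic model for the label with two linear models for the measurement, and replace the likelihood by the DPD of \citet{BHHJ}. Their Theorem~1 asserts that there is a consistent, asymptotically normal DPD estimator with covariance $J^{-1}KJ^{-1}$. The loss is bounded, which protects against outliers but rules out convexity.

\subsection{Review of Existing Proof Methods}

\citet{WJK} check the hypotheses of Theorem~2.2 of \citet{BHHJ}. That theorem concerns identically distributed data; a version for fixed designs is due to \citet{GB}. Both follow the two-stage method of \citet{Cramer}, as presented in \citet[Section~6.5]{LC}. An expansion of the loss on small spheres produces a consistent root, and a second expansion, of the gradient, gives its distribution. \citet{JS} instead use Wald's consistency theorem on a compact parameter space, followed by Theorem~5.23 of \citet{vdV}, which rests on empirical process theory.

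Two shorter methods are known. For convex losses, \citet{HP} obtain consistency and normality together by comparing the minimizer with that of a quadratic. \citet[Section~3.3]{Spok} derives related bounds for strongly convex objectives from third-order smoothness. For smooth nonconvex losses, \citet[Theorem~2.2]{Kuch}, building on \citet{YJ}, applies the Banach fixed point theorem to the estimating equation and locates a root near the first Newton iterate. His result would also give the local theorem here, once its hypotheses are checked. These are the works closest to ours.

\subsection{Our Contribution}

We complete the square in the Taylor expansion of the loss, and use only that the loss at the minimizer is no larger than at the Newton iterate. The cubic remainder can be absorbed into the square on a ball of fixed radius. This removes the separate consistency stage and the gradient expansion of the classical proof. Compared with the fixed point proof, there is no contraction or invariant ball to construct, and the point obtained is a minimizer by definition. The price is an error exponent of $3/2$ in place of $2$, which the theorem does not notice. The model-specific work also shrinks, to one short lemma and one Gaussian identity.

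The comparison with a quadratic is not our invention. Besides the convex case, it is the last step in \citet[Chapter~VII]{Pollard} and \citet[Theorem~5.23]{vdV}, where consistency and the rate are secured beforehand. Our point is that this last step suffices here on its own.

The theorem of \citet{BHHJ} provides a consistent root, whereas the wording of \citet{WJK} also refers to the minimizer of the loss. We prove that stronger reading too, under the correctly specified model for which they compute $J$ and $K$, and show that it can fail otherwise. This part combines the lower envelopes of \citet{Wald} with the counting idea of \citet{VC}. For global consistency in other regression models, see \citet{FMSY} and \citet{RS}.

Section~\ref{sec:loss} defines the loss and states the results, and Section~\ref{sec:conc} concludes. All proofs are in the Supplement below.

\section{DPD Loss}\label{sec:loss}

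The data are $(x_i,y_i,z_i)\in\R^p\times\R\times\{0,1\}$, and the parameter is $\theta=(\beta,\omega,\eta)\in\R^{3p}$. The numbers $p$, $\alpha>0$ and $\sigma^2>0$ are fixed. Observation $i$ involves $\theta$ only through the three linear predictors
\[
X_i\theta=(x_i^\top\beta,\ x_i^\top\omega,\ x_i^\top\eta)^\top,\qquad X_i=I_3\otimes x_i^\top .
\]
For $t\in\R^3$, put $r=y-zt_1-(1-z)t_2$ and $q=1/(1+e^{-t_3})$. The model density of $(y_i,z_i)$ given $x_i$ is $f_{X_i\theta}$, where
\[
f_t(y,z)=(2\pi\sigma^2)^{-1/2}e^{-r^2/(2\sigma^2)}\,q^z(1-q)^{1-z}.
\]
We write $\int$ for integration over $y$ and summation over $z$, and $|\cdot|$ for Euclidean and operator norms. The divergence and the loss are
\begin{gather*}
d_\alpha(g,f)=\int\Big[f^{1+\alpha}-\Big(1+\frac1\alpha\Big)gf^\alpha+\frac1\alpha g^{1+\alpha}\Big],\\
L_n(\theta)=\frac1n\sum_{i=1}^n\rho(X_i\theta;y_i,z_i),\qquad
\rho(t;y,z)=\frac1{1+\alpha}\int f_t^{1+\alpha}-\frac1\alpha f_t^\alpha(y,z).
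\end{gather*}
The loss of \citet{WJK} is $Q_\alpha=(1+\alpha)(2\pi\sigma^2)^{\alpha/2}L_n$, so the two have the same minimizers.

\begin{assumption}\label{ass}
The triples $(x_i,y_i,z_i)$ are independent, with $x_i$ fixed or random, and the following hold.
\begin{itemize}
\item[B1.] {\bf Bounded Predictors:} $|x_i|\le B$ for all $i$.
\item[B2.] {\bf Target Parameter:} $\E\nabla L_n(\theta_0)=0$ for all $n$.
\item[B3.] {\bf Limiting Matrices:} $J_n=\E\nabla^2L_n(\theta_0)\to J$ and $K_n=n\Cov\nabla L_n(\theta_0)\to K$, with $J$ positive definite.
\end{itemize}
\end{assumption}

This makes explicit the setting of \citet{WJK}, whose assumptions are labeled A1--A5. They use B1 when verifying A5. Condition B2 holds at the true parameter of a correct model, and more generally when $\theta_0$ minimizes $\E L_n$. Condition B3 is their A4 at $\theta_0$, with their averages over $i$ read as limits, as a limiting covariance requires. Supplement~\ref{sec:JK} recovers their formulas for $J$ and $K$.

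\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there is $\delta>0$ with the following property. If $\hat\theta_n$ is a measurable minimizer of $Q_\alpha$ over $|\theta-\theta_0|\le\delta$, then
\begin{enumerate}
\item with probability one, $\hat\theta_n\to\theta_0$, so for all large $n$ it is a local minimizer of $Q_\alpha$ in $\R^{3p}$ and solves $\nabla Q_\alpha=0$;
\item $n^{1/2}(\hat\theta_n-\theta_0)\tod\MVN(0,J^{-1}KJ^{-1})$.
\end{enumerate}
\end{theorem}

Such a $\hat\theta_n$ exists, because a random continuous function on a compact Euclidean set has a measurable minimizer \citep[Lemma~2]{Jennrich}.

\begin{theorem}\label{thm:global}
Suppose also that $(y_i,z_i)$ given $x_i$ has density $f_{X_i\theta_0}$. Then, with probability one, $\hat\theta_n$ is the unique minimizer of $Q_\alpha$ over $\R^{3p}$ for all large $n$.
\end{theorem}

Supplement~\ref{sec:other} shows that, for identically distributed triples, both theorems hold with A5 in place of B1. It also treats designs for which $J_n$ and $K_n$ do not converge.

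\section{Conclusion}\label{sec:conc}

The asymptotic theorem for the joint DPD estimator follows from the single inequality \eqref{eq:key}, together with the strong law and the central limit theorem at the one point $\theta_0$. Counting is needed only to exclude distant minimizers. Like the original theorem, these results concern the unpenalized loss with $p$ and $\sigma^2$ fixed.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Derivatives of the loss function}

\begin{lemma}\label{lem}
There is a constant $C$ such that $\rho$ and its first three derivatives in $t$ have norm at most $C$ for all $(t,y,z)$.
\end{lemma}

\begin{proof}
Fix $z$. The entries of $\nabla r$, of $\nabla q$ and of the score
\[
v=\nabla\log f_t=\big(zr/\sigma^2,\ (1-z)r/\sigma^2,\ z-q\big)^\top
\]
are polynomials in $(r,q)$, and $\nabla f_t^b=bvf_t^b$ for $b>0$. By induction, every partial derivative of $f_t^b$ is a polynomial in $(r,q)$ times $f_t^b$, and so is bounded by a constant times $e^{-|r|}$. Take $b=\alpha$ for the second term of $\rho$. For the first, take $b=1+\alpha$: the bound permits differentiation under the integral, and its integral does not depend on $t$.
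\end{proof}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Consistency and asymptotic normality}\label{sec:proof}

By Lemma~\ref{lem} and B1, the $k$th derivative of each summand of $L_n$ has norm at most $CB^k$ for $k\le3$. Thus $S_n=\nabla L_n(\theta_0)$ and $H_n=\nabla^2L_n(\theta_0)$ are averages of independent, uniformly bounded terms. By B2 and B3, the strong law gives $S_n\to0$ and $H_n\to J$ almost surely, and Lindeberg's central limit theorem gives $n^{1/2}S_n\tod\MVN(0,K)$. So the Newton step $a_n=-H_n^{-1}S_n$ (set to $0$ if $H_n$ is singular) satisfies
\begin{equation}\label{eq:newton}
a_n\to0\ \text{ a.s.},\qquad n^{1/2}a_n\tod\MVN(0,J^{-1}KJ^{-1}).
\end{equation}

Choose $\lambda>0$ with $J\succ2\lambda I$, and set $M=CB^3/6$ and $\delta=\lambda/(16M)$. Almost surely, $H_n\succeq2\lambda I$ and $|a_n|\le\delta$ for all large $n$. For such $n$, Taylor's theorem with the square completed reads
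\[
L_n(\theta_0+h)=\text{const}+\tfrac12(h-a_n)^\top H_n(h-a_n)+R_n(h),\qquad |R_n(h)|\le M|h|^3 .
\]
Put $\hat h=\hat\theta_n-\theta_0$ and $e_n=|\hat h-a_n|\le2\delta$. Since $L_n(\theta_0+\hat h)\le L_n(\theta_0+a_n)$ and $|\hat h|^3\le4e_n^3+4|a_n|^3$,
\begin{equation}\label{eq:key}
\lambda e_n^2\ \le\ M|\hat h|^3+M|a_n|^3\ \le\ 4Me_n^3+5M|a_n|^3\ \le\ \tfrac12\lambda e_n^2+5M|a_n|^3 .
\end{equation}
Hence $e_n\le(10M/\lambda)^{1/2}|a_n|^{3/2}$. By \eqref{eq:newton}, $e_n\to0$ almost surely and $n^{1/2}e_n\to0$ in probability. Both limits in \eqref{eq:newton} therefore pass from $a_n$ to $\hat\theta_n-\theta_0$. \qed

\subsection{Explicit forms of $J$ and $K$}\label{sec:JK}

Write $f=f_t$. We have $\nabla\rho=\int vf^{1+\alpha}-vf^\alpha$. If $(y,z)$ has density $g$, it follows that $\Cov\nabla\rho=\Cov(vf^\alpha)$ and
\[
\E\nabla\rho=\int vf^\alpha(f-g),\qquad
\E\nabla^2\rho=\int vv^\top f^{1+\alpha}+\int(\nabla v+\alpha vv^\top)f^\alpha(f-g).
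\]
These are the general formulas of \citet{BHHJ}, whose information function is $-\nabla v$. In particular, $g=f$ gives B2.

For the closed forms, let $c_b=(2\pi\sigma^2)^{-b/2}(1+b)^{-1/2}$. Then $f^{1+b}$ equals $c_b\{q^z(1-q)^{1-z}\}^{1+b}$ times the $N(0,\sigma^2/(1+b))$ density at $r$. The off-diagonal entries of $vv^\top$ are zero or odd in $r$, so
\begin{align*}
D_b:=\int vv^\top f^{1+b}&=c_b\operatorname{diag}\Big(\frac{q^{1+b}}{(1+b)\sigma^2},\ \frac{(1-q)^{1+b}}{(1+b)\sigma^2},\ q^{1+b}(1-q)^2+q^2(1-q)^{1+b}\Big),\\
\xi:=\int vf^{1+\alpha}&=c_\alpha\big(0,\ 0,\ q(1-q)\{q^\alpha-(1-q)^\alpha\}\big)^\top .
\end{align*}
Evaluate these at $t=X_i\theta_0$ in the $i$th term. Under the model, the chain rule gives
\[
J_n=\frac1n\sum_{i=1}^n\E\big[D_\alpha\otimes x_ix_i^\top\big],\qquad
K_n=\frac1n\sum_{i=1}^n\E\big[(D_{2\alpha}-\xi\xi^\top)\otimes x_ix_i^\top\big].
\]
For a fixed design these are exactly the block diagonal matrices of \citet{WJK}. Under B1 the diagonal of $D_\alpha$ is bounded away from zero. Hence $J\succ0$ whenever the least eigenvalue of $n^{-1}\sum_i\E x_ix_i^\top$ stays away from zero.

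\section{Proof of Theorem \ref{thm:global}}

Keep the constants of Supplement~\ref{sec:proof}. Almost surely, for large $n$, we have $\nabla^2L_n\succeq(2\lambda-6M\delta)I\succ0$ on the ball $|\theta-\theta_0|\le\delta$, so the minimizer there is unique. It remains to show that eventually $L_n>L_n(\theta_0)$ everywhere outside the ball.

Put $\kappa^2=\lambda/C$. Lemma~\ref{lem} gives $H_n\preceq Cn^{-1}\sum_iX_i^\top X_i$. So almost every design satisfies, for large $n$,
\begin{equation}\label{eq:design}
\frac1n\sum_{i=1}^n|X_iu|^2\ge2\kappa^2\quad\text{for all unit vectors }u.
\end{equation}
Condition on such a design. The pairs $(y_i,z_i)$ remain independent.

\paragraph{Step 1: a gap in expectation.}
By Young's inequality, the integrand of $d_\alpha(g,f)$ is nonnegative and vanishes only where $f=g$. We claim that
\[
\inf\big\{d_\alpha(f_s,f_t):\ |s|\le B|\theta_0|,\ |t-s|\ge\kappa\delta\big\}>0 .
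\]
Otherwise, a minimizing sequence has a limit point $(s,t)\in\R^3\times[-\infty,\infty]^3$ with $t\ne s$. The function $f_t(y,z)$ extends continuously to such $t$, and Fatou's lemma gives $f_t=f_s$ almost everywhere. If a coordinate of $t$ is infinite, then $f_t$ vanishes for $z=0$ or for $z=1$, whereas $f_s>0$. If $t$ is finite, then $f_t$ determines $t$, so $t=s$. Both cases are contradictions.

By \eqref{eq:design} and $|X_iu|\le B$, a fraction at least $\kappa^2/B^2$ of the indices have $|X_iu|\ge\kappa$. Apply this with $u$ the direction of $\theta-\theta_0$. The claim then gives $\gamma>0$ such that, for large $n$ and all $|\theta-\theta_0|\ge\delta$,
\[
\E L_n(\theta)-\E L_n(\theta_0)=\frac1{(1+\alpha)n}\sum_{i=1}^nd_\alpha(f_{X_i\theta_0},f_{X_i\theta})\ge2\gamma .
\]

\paragraph{Step 2: rounding the linear predictors.}
Choose $T$ with $n^{-1}\sum_iP(|y_i|>T)\le\gamma/(4C)$ for all large $n$. This is possible because the normal means are bounded. Since $\int f_t^{1+\alpha}=c_\alpha\{q^{1+\alpha}+(1-q)^{1+\alpha}\}$ for $t\in\R^3$, the function $\rho$ extends continuously to the compact set $[-\infty,\infty]^3\times[-T,T]\times\{0,1\}$. By uniform continuity, we can cut $\R$ at points $\tau_1<\dots<\tau_m$ into left-open intervals so that, for $|y|\le T$, the function $\rho(\cdot\,;y,z)$ varies by at most $\gamma/2$ on each product of three intervals.

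Define $\underline L_n(\theta)$ by replacing each $\rho(X_i\theta;y_i,z_i)$ with the infimum of $\rho(\cdot\,;y_i,z_i)$ over the product containing $X_i\theta$. Since $|\rho|\le C$,
\[
\underline L_n(\theta)\le L_n(\theta),\qquad \E\underline L_n(\theta)\ge\E L_n(\theta)-\gamma\qquad\text{for every }\theta .
\]

\paragraph{Step 3: counting.}
The random variable $\underline L_n(\theta)$ depends on $\theta$ only through the truth values of the $3mn$ inequalities $(X_i\theta)_j>\tau_k$. Now $N$ affine inequalities on $\R^d$ have at most $(N+1)^d$ truth patterns, by the classical induction of Schl\"afli. Indeed, the cases $N=0$ and $d=0$ are trivial. The first $N-1$ inequalities define at most $N^d$ convex cells. The last can split only the cells that meet its boundary hyperplane, of which there are at most $N^{d-1}$, and $N^d+N^{d-1}\le(N+1)^d$.

The inequality of \citet{Hoeff} says that an average of $n$ independent variables in $[-b,b]$ falls at least $\gamma$ below its mean with probability at most $e^{-n\gamma^2/(2b^2)}$. For $|\theta-\theta_0|\ge\delta$, the difference $\underline L_n(\theta)-L_n(\theta_0)$ is such an average with $b=2C$, and its mean is at least $\gamma$ by Steps 1 and 2. Hence, for large $n$,
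\[
P\big(\underline L_n(\theta)\le L_n(\theta_0)\text{ for some }|\theta-\theta_0|\ge\delta\big)\le(3mn+1)^{3p}e^{-n\gamma^2/(8C^2)} .
\]
The bound is summable. The Borel--Cantelli lemma and $L_n\ge\underline L_n$ finish the proof. \qed

\section{Other versions of the assumptions}\label{sec:other}

\paragraph{Unbounded predictors.}
Let the triples be identically distributed, and put $\ell(\theta)=\rho(X_1\theta;y_1,z_1)$. Replace B1 by A5: on some ball $|\theta-\theta_0|\le\varepsilon$, we have $|\nabla^3\ell|\le W$ with $\E W<\infty$. By Lemma~\ref{lem}, this holds whenever $\E|x_1|^3<\infty$.

Add and subtract the Taylor expansions of $\ell(\theta_0\pm h)$ with $|h|=\varepsilon(1+W)^{-1/3}$. Since $|\ell|\le C$, this bounds $|\nabla\ell(\theta_0)|^2$ and $|\nabla^2\ell(\theta_0)|$ by a constant times $(1+W)^{2/3}$. So $J$ and $K$ are finite, and the limit theorems for identically distributed terms give \eqref{eq:newton}. By the strong law, eventually $|\nabla^3L_n|\le6M:=\E W+1$ on the ball. The proof of Theorem~\ref{thm:main} now applies with $\delta=\min\{\varepsilon,\lambda/(16M)\}$.

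For Theorem~\ref{thm:global}, note that $J\succ0$ prevents $x_1$ from lying almost surely in a proper subspace. Thus $\E[x_1x_1^\top\mathbf 1(|x_1|\le B)]\succ0$ for some $B$. By the strong law, \eqref{eq:design} holds for some $\kappa>0$ with the sum restricted to $|x_i|\le B$. Use only these indices in Step~1, the other divergences being nonnegative. In Step~2, the strong law for $P(|y_i|>T\mid x_i)$ supplies $T$. The rest is unchanged.

\paragraph{Designs without limits.}
Replace B3 by $J_n\succeq3\lambda I$ for some $\lambda>0$ and all large $n$. Since $H_n-J_n\to0$ almost surely, \eqref{eq:key} and strong consistency still hold. The matrices $J_n$ and $K_n$ are bounded, and the normal limit holds along every subsequence on which they converge. If the least eigenvalue of $K_n$ also stays away from zero, it follows that $n^{1/2}K_n^{-1/2}J_n(\hat\theta_n-\theta_0)\tod\MVN(0,I)$.

\paragraph{Failure of the global statement under misspecification.}
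Take $p=1$, $x_i=1$ and $\alpha=\sigma=1$. Let $z$ be a fair coin, independent of $y\sim\frac12N(2,1)+\frac12N(-2,1)$. Then
\[
\E L_n(\theta)=\tfrac12c_1\{q^2+(1-q)^2\}-\tfrac12\{qA(\beta)+(1-q)A(\omega)\},
\]
where $A(b)$ is a positive multiple of $e^{-b^2/4}\cosh b$. Its maxima are nondegenerate and lie at $\pm b_0$, where $b_0>0$ solves $\tanh b_0=b_0/2$. So $\theta_0=(b_0,b_0,0)$ minimizes $\E L_n$ with a diagonal, positive definite Hessian. Assumption~\ref{ass} holds, and so do A1--A5 near $\theta_0$.

The map $y\mapsto-y$ preserves the law of the data and changes the signs of $\beta$ and $\omega$ in any minimizer. The probability that $Q_\alpha$ has a unique global minimizer and that it has $\beta>0$ is therefore at most $1/2$. Thus A1--A5 alone yield the local statement of Theorem~\ref{thm:main}, and not the global statement of Theorem~\ref{thm:global}.

\end{document}
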